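# Best Fit is optimal for deterministic bin packing with two open bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best Fit with two open bins is known to use at most $1.7\cdot OPT+0.7$ bins. We prove that every deterministic online algorithm with two open bins uses at least $1.7\cdot OPT-12$ bins on some instances with arbitrarily large $OPT$. This closes the gap between 1.7 and the harmonic lower bound $h_\infty\approx1.69103$. The restriction to deterministic algorithms is necessary. Against an oblivious adversary, one initial random choice gives an asymptotic ratio below 1.7 with two open bins, and exactly $h_\infty$ with three.

## 1 Introduction

In online bin packing, items with sizes in $(0,1]$ arrive one by one, and each must be placed immediately and permanently into a bin of capacity 1. A *$k$-bounded-space* algorithm keeps at most $k$ bins open and never uses a bin again after closing it. We write $A(I)$ for the number of bins used by algorithm $A$ on instance $I$, and $OPT(I)$ for the minimum over all packings, with no restriction on space.

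Csirik and Johnson [3] proved that $BBF_2$, the version of Best Fit with two open bins, has asymptotic ratio 1.7. Sgall [8] proved the bound $1.7\cdot OPT(I)+0.7$ for the much larger class of GoodFit algorithms, again even with only two open bins. All these algorithms open a bin only when they have to. An algorithm outside the class may open a bin early, for example to separate items just below $\frac13$ from items just above $\frac13$. With more open bins, such separation is known to beat 1.7.

Our main result, Theorem 3.4, is that with two open bins no deterministic algorithm improves on Sgall's bound by more than an additive constant. Randomization does improve on it. We obtain an expected asymptotic ratio of at most $1.7-\frac1{8000}$ with two open bins (Theorem 4.3), and the optimal ratio $h_\infty$ with three (Theorem 4.5).

The idea of the lower bound is as follows. We release items slightly smaller than $\frac16$ until some bin consists of three of them, and then switch to items slightly larger than $\frac16$. If one of these joins the three, that bin can never hold six items. If they go to the other bin, both bins soon become too full for an item of size about $\frac23$, and we use such an item to close one of them at a low load. The difficulty is that the optimum must accommodate all the oversized items. An amortized count shows that there are just enough undersized items for this.

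### Related results

The ratio 1.7 of First Fit and Best Fit is due to Johnson et al. [6]. Dósa and Sgall [4] proved the tight bound $\lfloor1.7\cdot OPT\rfloor$ for Best Fit with unbounded space. The lower-bound examples in these papers use geometrically shrinking perturbations of $\frac16$ and $\frac13$, and we borrow this device. Those examples depend on the algorithm's packing rule.

To our knowledge, the best previous lower bound for arbitrary algorithms with two open bins is the bound $h_\infty$ of Lee and Lee [7], which holds for every constant number of open bins. Their Harmonic algorithms approach $h_\infty$ as this number grows. Woeginger [9] gets below 1.7 with six open bins. Galambos and Woeginger [5] attain $h_\infty$ with three open bins by repacking their contents, which we do not allow.

Chandra [1] extended lower bounds for unbounded space to randomized algorithms. Chrobak et al. [2] study two open bins against a different benchmark, the optimal packing with two open bins.

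## 2 Algorithms with two open bins

An algorithm with two open bins must close one of them in order to start a new bin. This agrees with [8], where the bin just opened cannot be the one that is closed.

In Section 3 we assume that exactly two bins are open at all times and that each opening closes exactly one bin. This loses no generality. We can postpone every closing until it is needed, and we can start with two full dummy bins that are not counted.

The algorithm $BBF_2$ puts an item into the fuller open bin if it fits, and otherwise into the other open bin if it fits there. If it fits into neither, the fuller bin is closed and the item starts a new bin.

We identify items with their sizes and write $s(B)$ for the total size of a set $B$. Other functions of items are also extended to sets by summation. Randomized algorithms are evaluated by their expected cost on an instance fixed in advance.

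## 3 Triples, partners and vacancies

Fix a deterministic online algorithm $A$ with two open bins and a positive integer $n$. Let $\delta_i=16^{-i-2}$. The instance has three phases.

### The first phase

This phase has $n$ items and is divided into rounds, of which the last may be incomplete. Round $i$ uses four types of items, each with an integer *height*.

| type | $m$ | $p$ | $q$ | $r$ |
|---|---|---|---|---|
| size | $\frac16-\delta_i$ | $\frac16+6\delta_i$ | $\frac46+6\delta_i$ | $\frac56+6\delta_i$ |
| height | 1 | 1 | 4 | 5 |

Items of types $p$ and $q$ are *plus items*. The height of a bin is the total height of its items. A bin is *pure* if it contains only $m$-items, and a pure bin of height 3 is a *triple*. The dummy bins have height 5 and are not pure.

**Release rule:** The next item is chosen as follows:

(i) If both open bins are pure, release $r$.

(ii) Otherwise, if one open bin is a triple, call the other one its *partner*. Release $q$ if the partner has height 2, and $p$ if it does not.

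(iii) Otherwise release $m$.

A round ends when a plus item has been packed and no triple remains open. Thus a round consists of $m$- and $r$-items until a triple forms, and of plus items afterwards.

**Lemma 3.1.** *During the first phase every bin has height at most 5. Every $q$-item opens a new bin and closes a bin of height at most 3. Every $r$-item opens a new bin and closes a pure bin of height at most 2.*

*Proof.* No $m$-item is released while a triple is open, so pure bins have height at most 3. No pure bin is open at the end of a round. Hence the items in an open pure bin all belong to the current round.

Consider a bin whose first item of a type other than $m$ arrives in round $i$. All its $m$-items belong to round $i$ or to later rounds. At height $H$ its load is therefore at least $H/6+6\delta_i-(H-1)\delta_i$, which exceeds 1 for $H\ge6$. This proves the first claim.

A $q$-item meets bins of heights 3 and 2, so it fits into neither. An $r$-item fits into no nonempty bin. Finally, two pure bins are open only immediately after an $m$-item has opened one of them, and then neither is a triple. □

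Think of each bin as having five slots, so that closing a bin at height $H$ leaves $5-H$ slots empty. When a $q$-item closes a bin, we reserve two of these slots for that item. When an $r$-item closes a bin, we reserve three. All other empty slots of bins closed in this phase are *vacancies*.

Let $V$ be the number of vacancies, and let $n_m,n_p,n_q,n_r$ count the items of each type. The number of bins opened in the first phase is at least

$$\tfrac15\,(n_m+n_p+6n_q+8n_r+V).\tag{1}$$

The next lemma is the amortized count mentioned in the introduction.

**Lemma 3.2.** *All but at most $6V+7$ plus items can be paired with distinct $m$-items from strictly earlier rounds.*

*Proof.* Let $M_i$, $P_i$ and $V_i$ count the $m$-items, plus items and vacancies of round $i$. Between rounds, define a potential from the heights of the two open bins. It is 0 if the heights are 4 and 2, it is 1 if one height is 4 and the other is not 2, and it is 2 if neither height is 4. Let $\psi$ and $\psi'$ be its values before and after a complete round $i$. We show that

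$$P_i+\psi'\le M_i+\psi+6V_i.\tag{2}$$

*Counting plus items.* Define a function of the partner's height by

$$f(3)=5,\quad f(4)=4,\quad f(5)=3,\quad f(1)=2,\quad f(2)=1.$$

Each plus item except the last one of the round leaves the triple open and unchanged. If it creates no vacancy, it is a $p$-item that either joins the partner or replaces a partner of height 5. In both cases $f$ decreases by 1. If it creates a vacancy, the new partner has height 1 or 4, so $f$ increases by at most 3.

Let $u$ be the partner's height when the triple forms, and $u'$ the partner's height when the last plus item arrives. Let $V_i'$ count the vacancies created in the round before that item. Then

$$P_i\le f(u)+4V_i'+1-f(u').\tag{3}$$

In particular $P_i\le5+4V_i$, and this also holds for an incomplete round.

A complete round ends in one of three ways.

- A $q$-item closes the triple. Then $f(u')=1$ and $\psi'=0$.
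- A $p$-item joins the triple. Then $f(u')\ge2$ and $\psi'=1$.
- A $p$-item closes the triple. Then $V_i=V_i'+2$.

In each case (3) gives

$$P_i+\psi'\le f(u)+4V_i.\tag{4}$$

*Counting $m$-items.* The triple gives $M_i\ge3$. If $V_i\ge1$ or $\psi=2$, then (2) follows from (4). Assume therefore that $V_i=0$ and that the round starts with a bin $X$ of height 4 and another bin $Y$. It suffices to show that $M_i+\psi\ge f(u)$.

Neither $X$ nor $Y$ is pure, so at least one of them is closed before the triple forms. During this time they can be closed only by $m$-items, and only at height 5 because $V_i=0$. If $\psi=0$, bringing either of them to height 5 takes an $m$-item outside the triple. Thus $M_i+\psi\ge4$ for both values of $\psi$, which suffices unless $u=3$.

If $u=3$, then $X$ is not the partner. So $X$ has been closed and has received an $m$-item. If in addition $\psi=0$, then $Y$ has grown from height 2 to height 3 or 5, so it too has received an $m$-item. Hence $M_i+\psi\ge5$, and (2) is proved.

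Now sum (2) over the rounds before $i$ and add $P_i\le5+4V_i$. For every round $i$ we obtain

$$\sum_{j\le i}P_j\le\sum_{j<i}M_j+6V+7.$$

Number the plus items and the $m$-items separately in order of arrival, and pair plus item number $k+6V+7$ with $m$-item number $k$. □

### The second phase

We perform one *step* for each plus item, in order of arrival. In a step for an item of round $i$, call a bin *heavy* if its load is at least $\frac23+8\delta_i$. This threshold never increases, so heavy bins remain heavy.

If both open bins are heavy, the step is *regular*, and we release

$$y=\tfrac13-7\delta_i\quad\text{and then}\quad x=\tfrac13+15\delta_i.$$

Otherwise the step is a *penalty* step, and we release $z=0.68$ and then $x'=0.35$.

**Lemma 3.3.** *If there are $n_y$ regular steps and $n_z$ penalty steps, then $A$ opens at least $n_y+2n_z-3$ bins in the second phase.*

*Proof.* Call an item of this phase *exceptional* if it is put into a bin that contains just one item, of type $m$ or $p$. There are at most two exceptional items. Bins of every other kind have load at least 0.33.

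The first item of a step opens a bin unless it is exceptional, since $y$ does not fit into a heavy bin and $z+0.33>1$. After the first item, at least one open bin is heavy, and the second item does not fit there.

Suppose that the second item is not exceptional and does not open a bin. Then it makes the other open bin heavy. Indeed, in a regular step the load of that bin becomes $x+y=\frac23+8\delta_i$, and in a penalty step it becomes at least 0.68. The next step is then regular.

Assign to each step its first item. To each penalty step assign also the second item of the preceding step, if there is one. We have assigned at least $n_y+2n_z-1$ distinct items, and each of them opens a bin or is exceptional. □

### The third phase and the optimum

Let $\varepsilon=\delta_n/2$. The last phase consists of *fillers* $e_k=\frac1k+\varepsilon$, released in four consecutive batches with $k=7,6,3,2$. Their numbers are determined in the following proof.

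**Theorem 3.4.** *For every deterministic online algorithm $A$ with two open bins, there are instances $I$ with arbitrarily large $OPT(I)$, and with all items larger than $\frac17$, such that $A(I)\ge1.7\cdot OPT(I)-12$.*

*Proof.* Give the items the following credits.

| item | $m,\ p$ | $q$ | $r$ | $x,\ x',\ y$ | $z$ | $e_k$ |
|---|---|---|---|---|---|---|
| credit | $\frac15$ | $\frac65$ | $\frac85$ | $\frac12$ | $\frac32$ | $\frac1{k-1}$ |

A bin holds at most $k-1$ copies of $e_k$, and only two bins are open when a batch starts. So the number of bins opened by a batch is at least its credit minus 2. Let $C$ be the total credit of the instance. Together with (1) and Lemma 3.3, this gives

$$A(I)\ge C+\tfrac V5-11.\tag{5}$$

We now describe an offline packing, and we release exactly the fillers that it uses. The *core* of a plus item is $\{q\}$ or $\{p,e_2\}$, according to its type. A core from round $i$ has credit $\frac65$ and size at most $\frac23+6\delta_i+\varepsilon$.

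- For a regular step, pack the core of its plus item with $y$. The credit is 1.7.
- If that plus item is paired with an item $m$ by Lemma 3.2, also pack $\{x,m,e_2\}$, with credit 1.7. If it is unpaired, pack $\{x,e_2,e_7\}$, with credit $1.7-\frac1{30}$.
- For a penalty step, use three bins: the core with $e_6$ and $e_7$, the bin $\{z,e_6,e_7\}$, and the bin $\{x',e_2,e_7\}$. Their total credit is $\frac{47+56+50}{30}=3\cdot1.7$.
- Pack each remaining $m$-item as $\{m,e_2,e_3\}$, with credit 1.7.
- Pack each $r$-item as $\{r,e_7\}$, with credit more than 1.7.

We check that these bins are feasible, using $2\varepsilon\le\delta_i\le\frac1{4096}$. A core together with its $y$ has size at most $1-\delta_i+\varepsilon$. In $\{x,m,e_2\}$, the item $m$ comes from an earlier round than the plus item, so the load is at most $1+15\delta_i-16\delta_i+\varepsilon$. The bin $\{m,e_2,e_3\}$ has load $1-\delta_i+2\varepsilon$. Every bin containing $e_7$ has load below 0.994.

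If this packing has $N$ bins, Lemma 3.2 gives $C\ge1.7N-(6V+7)/30$. The terms with $V$ cancel in (5), and

$$A(I)\ge1.7N-11-\tfrac7{30}\ge1.7\cdot OPT(I)-12.$$

All items are larger than $\frac17$, so $OPT(I)\ge n/7$. □

## 4 The effect of randomization

Our randomized algorithms make one initial choice among deterministic algorithms. Each of these is bounded by its own weight function, and we bound the expected weight of an optimal bin.

### Two weight functions for Best Fit

Let $\varphi(a)=a/(1-a)$ and $\beta(a)=\frac35\max\{a-\frac16,0\}$. Define

$$v(a)=\begin{cases}\varphi(a)&a\le\frac12\\ a+\frac12&a>\frac12\end{cases}\qquad b(a)=\begin{cases}\beta(\min\{a,\frac{1-a}2\})&a\le\frac12\\ \frac25&a>\frac12\end{cases}$$

and $w(a)=\frac65a+b(a)$. The function $w$ is the weight used in [8], lowered on $(\frac13,\frac12]$.

**Lemma 4.1.** *For every instance $I$, we have $BBF_2(I)\le v(I)+3$ and $BBF_2(I)\le w(I)+3$.*

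*Proof.* We start the analysis when the second bin has been opened. From then on, the two open bins have total load more than 1. Let $g$ be the free space in the fuller bin and $L$ the load of the other, so that $0\le g<L\le1-g$. An item $a$ changes the state to $(g',L')$ in one of three ways.

(a) If $a\le g$, then $g'=g-a$ and $L'=L$.

(b) If $g<a\le1-L$, then $g'=\min\{g,1-L-a\}$ and $L'=\min\{L+a,1-g\}$.

(c) If $a>1-L$, a bin of load $1-g$ is closed, $g'=\min\{1-L,1-a\}$ and $L'=\min\{L,a\}$.

*The weight $v$.* Let $\Phi(g,L)=\varphi(g)(L-g/2)$. For $0\le g\le L\le1-g$ we have

$$\frac{\partial\Phi}{\partial g}=\frac{L-g+g^2/2}{(1-g)^2}\in[0,1],$$

and hence $0\le\Phi\le g\le\frac12$. We claim that the increase of $\Phi$, plus $g$ in case (c), is at most $v(a)-a$. Summing this shows that at most $v(I)+\frac12$ bins are closed. Note that $v(a)-a=a\varphi(a)$ for $a\le\frac12$.

Case (a) is immediate, and so is case (b) for $a>\frac12$. In the rest of case (b),

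$$\Phi(g',L')\le\Phi(g,L')\le\Phi(g,L)+a\varphi(a).$$

In case (c), let $\mu=\min\{L,1-L\}$. The bound on the derivative gives $\Phi(\mu,L)-\mu\le\Phi(g,L)-g$. If $a>\frac12$, the claim follows from $\Phi(g',L')\le\Phi(\mu,L)$ and $\mu\le\frac12$. If $a\le\frac12$, then $\mu=1-L<a$ and the new state is $(\mu,a)$. The claim then follows from the identity

$$\Phi(\mu,a)=\Phi(\mu,L)-\mu+a\varphi(\mu).$$

*The weight $w$.* Let $\Psi(g,L)=2\beta(g)$ if $L>\frac12$, and $\Psi(g,L)=\beta(\min\{g,\frac{1-L}2\})$ otherwise. Then $0\le\Psi\le\frac25$. We claim that the increase of $\Psi$, plus $2\beta(g)$ in case (c), is at most $b(a)$. Since $\frac65(1-g)+2\beta(g)\ge1$, this shows that at most $w(I)+\frac25$ bins are closed.

In cases (a) and (b), $\Psi$ can increase only if $L\le\frac12<L'$, and we may assume $a\le\frac12$. We have $g'\le g<\min\{a,L\}$ and $g'\le1-L-a$, so $2g'\le1-L$ and $2g'\le1-a$. Thus $\beta(g')\le\Psi(g,L)$ and $\beta(g')\le b(a)$, as required.

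In case (c) with $L>\frac12$, the old potential equals $2\beta(g)$ and the new one is at most $b(a)$. In case (c) with $L\le\frac12$, we have $a>\frac12$ and $L'=L$. The potential increases by at most $\beta(\frac12)-\beta(g)\le\frac25-2\beta(g)$. □

### Two open bins

Let $S=(\frac18,\frac16]$ and $T=(\frac7{24},\frac13]$. The algorithm Split runs two copies of Next Fit, each with one open bin. The first copy receives the items in $S$ and $T$, rounded up to $\frac16$ and $\frac13$ respectively. The second receives all other items. Let

$$\sigma(a)=\begin{cases}\frac3{16}&a\in S\\ \frac7{16}&a\in T\\ \frac32a+\frac32\max\{a-\frac13,0\}&\text{otherwise.}\end{cases}$$

**Lemma 4.2.** *Split uses at most $\sigma(I)+2$ bins.*

*Proof.* In the first copy, each sixth of rounded size carries weight $\frac3{16}$, and an item in $T$ has $\frac1{16}$ to spare. A closed bin either holds six sixths, or holds five and takes the spare weight of the item in $T$ that starts the next bin.

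In the second copy, a bin closed by an item $a$ has load more than $1-a$. It takes $\frac32$ times its load from its own items, and $\frac32\max\{a-\frac13,0\}$ from $a$. Thus every closed bin of either copy receives weight at least 1. □

**Theorem 4.3.** *Let $R_2$ run Split with probability 0.01 and $BBF_2$ otherwise. Then $R_2$ has two open bins, and $\mathbb E[R_2(I)]\le(1.7-\frac1{8000})\,OPT(I)+3$ for every fixed instance $I$.*

*Proof.* Let $W=0.89w+0.1v+0.01\sigma$. Lemmas 4.1 and 4.2 give $\mathbb E[R_2(I)]\le W(I)+3$. It remains to bound $W(B)$ when $s(B)\le1$.

For $a\le\frac12$ we have $w(a)\le\frac32a$ and $v(a),\sigma(a)\le2a$. So $W(B)\le1.555$ if $B$ has no item larger than $\frac12$.

An item $a>\frac12$ has $W(a)=1.198a+0.401$. Suppose that $B$ contains such an item, and let $B'$ be the rest of $B$. Then $s(B')<\frac12$ and

$$W(B)\le1.599+\frac{D(B')}{24000},\qquad\text{where }D(a)=24000\,(W(a)-1.198a).$$

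We must show that $D(B')\le2421$. The function $D$ is convex on each of the following intervals, with these limits at the endpoints.

| interval | $(0,\frac18]$ | $S$ | $(\frac16,\frac7{24}]$ | $T$ | $(\frac13,\frac12]$ |
|---|---|---|---|---|---|
| left | 0 | $-\frac{15}7$ | 20 | $1785+\frac4{17}$ | 2416 |
| right | $-\frac{15}7$ | 5 | $1785+\frac4{17}$ | 2401 | 2148 |

Thus $D\le0$ on $(0,\frac18]$ and $D\le5$ on $S$. Also $D(a)\le20+14286(a-\frac16)\le2401$ on $(\frac16,\frac13]$.

*Case 1: $B'$ has an item larger than $\frac13$.* The other items have total size below $\frac16$, so at most one is in $S$. Hence $D(B')\le2416+5$.

*Case 2: $B'$ has two items in $(\frac16,\frac13]$.* The other items again have total size below $\frac16$. If none of them is in $S$, then $D(B')\le40+14286/6=2421$. If one is in $S$, the two larger items have total size below $\frac38$, and $D(B')\le45+14286/24$.

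*Case 3: Otherwise.* There is at most one item in $(\frac16,\frac13]$ and there are at most three in $S$. Hence $D(B')\le2401+15$. □

### Three open bins

Let $t_1=1$, $t_{i+1}=t_i(t_i+1)$ and $\rho_i=\sum_{j\ge i}1/t_j$, so that $h_\infty=\rho_1$. For $i\ge2$, comparison with a geometric series shows that $\eta_i=\frac1{t_i-1}-\rho_i$ is nonnegative. Put

$$\pi_{t_i}=t_i(t_i-1)\eta_i,\qquad\pi_{t_i+1}=t_{i+1}\eta_{i+1}\qquad(i\ge2),$$

and $\pi_k=0$ for all other $k$.

Since $\rho_3>0.191$, we have $\eta_2<0.309$ and $\eta_3<0.009$. For $i\ge4$, keeping two terms of $\rho_i$ gives $t_i^2\eta_i\le2t_i/(t_i^2-1)\le2.1/t_i$. Therefore

$$\sum_k\pi_k=2\eta_2+\sum_{i\ge3}t_i^2\eta_i<0.618+0.324+\tfrac{2.1}{41}<1.$$

As in [7], *class $k$* is the interval $(\frac1{k+1},\frac1k]$. The algorithm $R_3$ initially selects class $k$ with probability $\pi_k$, and no class with the remaining probability. It uses one open bin to pack the selected class, $k$ items per bin. It gives all other items to $BBF_2$.

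By Lemma 4.1, $\mathbb E[R_3(I)]\le s(I)+c(I)+4$, where $c(a)=\frac12$ for $a>\frac12$ and

$$c(a)=(1-\pi_k)\varphi(a)+\frac{\pi_k}k-a\qquad\text{in class }k\ge2.$$

The function $c$ is convex on each class. At the left endpoint of a class under discussion we use its limit from the right. For $a\le\frac12$ we have $c(a)\le c_0(a):=a\varphi(a)$, and $c_0$ is increasing, convex and superadditive.

**Lemma 4.4.** *If $i\ge2$ and $s(B)<1/t_i$, then $c(B)\le\rho_{i+1}$.*

*Proof.* We use induction on $|B|$, for all $i$ at once. The empty set is trivial. Write $t,t',t''$ for $t_i,t_{i+1},t_{i+2}$, and let $a$ be the largest item of $B$. Then

$$c(B)\le F(a):=c(a)+c_0(\tfrac1t-a),$$

and $F$ is convex on each class.

*Case 1: $a\le\frac1{t+2}$.* Then $c(B)\le s(B)\,\varphi(\frac1{t+2})<1/t'$.

*Case 2: $a$ is in class $t+1$.* At the left endpoint, both arguments in $F$ are at most $\frac1{t+2}$, so $F\le1/t'$ as in Case 1. At the right endpoint,

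$$F\Big(\frac1{t+1}\Big)=\Big(\frac1{t'}-\eta_{i+1}\Big)+\Big(\frac1{t'-1}-\frac1{t'}\Big)=\rho_{i+1}.$$

Convexity gives the claim.

*Case 3: $a$ is in class $t$.* Here $1-\pi_t=t(t-1)\rho_{i+1}$. This gives $c(1/t)=\rho_{i+1}$ and

$$c(a)=\frac1{t'}+\Big(a-\frac1{t+1}\Big)\Big(\frac{(t^2-1)\rho_{i+1}}{1-a}-1\Big).$$

Let $a_0=\frac1{t+1}+\frac1{t''}=\frac1t-\frac1{t'+1}$. We have

$$(t^2-1)\rho_{i+1}\le\frac{t^2-1}{t'-1}=\frac t{t+1}-\frac1{(t+1)(t'-1)}\le1-a_0.$$

So if $a\le a_0$, then $c(a)\le1/t'$. The other items have total size below $1/t'$, and induction gives $c(B)\le1/t'+\rho_{i+2}=\rho_{i+1}$.

If $a>a_0$, the claim follows by convexity from $F(a_0)\le1/t'+1/t''\le\rho_{i+1}$ and $F(1/t)=\rho_{i+1}$. □

**Theorem 4.5.** *The algorithm $R_3$ has three open bins, and $\mathbb E[R_3(I)]\le h_\infty\cdot OPT(I)+4$ for every fixed instance $I$. No randomized bounded-space algorithm has a smaller asymptotic ratio.*

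*Proof.* Let $s(B)\le1$. If $B$ has an item larger than $\frac12$, Lemma 4.4 applied to its other items gives $s(B)+c(B)\le1+\frac12+\rho_3=h_\infty$. Otherwise every item of $B$ satisfies $c(a)\le a/2$. This follows from $c\le c_0$ for $a\le\frac13$, and from convexity in class 2. In that case $s(B)+c(B)\le\frac32$. Summing over the bins of an optimal packing proves the upper bound.

The lower bound is the instance of Lee and Lee [7], which does not depend on the algorithm. For a small $\varepsilon>0$, release consecutive batches of $N$ items of size $\frac1{t_i+1}+\varepsilon$, for $i=j,\dots,1$. These items fit into $N$ bins. For every outcome of its random choices, an algorithm with $k$ open bins uses at least $\sum_{i\le j}(N/t_i-k)$ bins. Let $N$ and then $j$ tend to infinity. □

We have not optimized the constant in Theorem 4.3. The best randomized ratio with two open bins lies between $h_\infty$ and $1.7-\frac1{8000}$, and we leave its value open.
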